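# PLEA: Baiting Rational Players without Proofs-of-Fraud

Claude

*Autonomous unpublished manuscript*

## Abstract

The TRAP protocol protects consensus from a coalition of $k$ rational and $t$ Byzantine players by paying rational members to betray it. It requires $n>\max(\frac32k+3t,\,2(k+t))$ and, like its successors, relies on signed proofs-of-fraud. We ask whether a coalition can be baited when nobody can sign, so that a traitor has only its word to offer.

We answer this question exactly for partially synchronous binary consensus without setup, over private FIFO channels that the scheduler cannot read. Coalition members coordinate freely but cannot enforce side contracts. A *trap* tolerates $t_0$ Byzantine players and never fines a correct player. It also makes every attack that causes a disagreement with probability above a fixed $\epsilon$ worth betraying for some set of rational members.

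Let $n=3t_0+1$ and $t_0<k+t\le 2t_0$, and allow any deposit. A trap in which any $m$ of the $k$ rational players gain by betraying exists if and only if $2(k+t-t_0)\le m\le t_0$. Such an $m\le k$ exists exactly when $n>\max(\frac32k+3t,\,2(k+t))$, so the bound of TRAP is the exact threshold for this kind of baiting without signatures. If only some set of rational players must gain, the threshold is $n>\frac32k+3t$, with one boundary case excluded. Our protocols use no cryptography. They establish feasibility and are not efficient.

## 1 Introduction and Background

A partially synchronous consensus protocol that tolerates $t_0$ faults must decide after hearing from $n-t_0$ players. A coalition of $n-2t_0$ players can therefore lead two groups of correct players to different decisions [10]. Ranchal-Pedrosa and Gramoli [1] proposed to break such coalitions from within. In their TRAP protocol, rational members go along with the attack, collect the conflicting signatures of their accomplices, and trade these *proofs-of-fraud* for a reward before the disagreement is final. The deposits of the convicted players fund the reward, so correct players lose nothing.

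Signatures look essential here. Without them, an accusation is one player's word against another's. Since the coalition is as large as either group it deceives, even the unanimous testimony of one group could be a frame-up.

There is, however, one statement that needs no signature: "I belong to the coalition." A correct player never says it, so it is true whenever it is heard. Each confession leaves one fewer possible liar among the other players, and after enough confessions the testimony of the victims can no longer be a fabrication. We determine how many confessions are needed, and when the players who confess can be paid.

### 1.1 Our result

We consider protocols without setup in the model of Section 2. A trap makes every sufficiently likely attack worth betraying for *some* set of its rational members. An *$m$-uniform* trap makes it worth betraying for *every* set of $m$ rational members, following the quantifiers in the definition of a baiting strategy in [1].

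For $n=3t_0+1$, $k\ge1$ and $t_0<k+t\le 2t_0$, we prove the following.

1. An $m$-uniform trap exists for some deposit if and only if
$$2(k+t-t_0)\le m\le\min(k,t_0).$$
This range is nonempty exactly when $n>\max(\frac32k+3t,\,2(k+t))$.
2. A trap exists for some deposit if and only if $n>\frac32k+3t$, except that none exists when both $k+2t=2t_0$ and $n\le2(k+t)$.

Corollary 4.9 gives the statement for every $n>3t_0$. Each condition of TRAP thus acquires an exact meaning. The first says that there are enough rational players to make testimony credible. The second says that, whichever of them confess, a culprit is left to pay.

Our protocol is called PLEA (**P**unishing **L**iars from **E**yewitness **A**ccounts). Its main difficulty is to decide who pays, because every member can confess once it notices the betrayal. PLEA fines the players who deceived both groups for the longest, and it lets a player stop deceiving in secret.

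> **Example: seven generals.** Three of seven generals conspire. They tell a loyal pair $A$ to attack and a loyal pair $B$ to retreat. If one conspirator confesses, $A$ cannot convict anyone else, since the conspiracy might consist of the confessor and $B$. If two confess, only one liar remains unidentified, so anything that two other generals both report is true. Without signatures, a trap exists for $(k,t)=(2,1)$ and not for $(k,t)=(1,2)$.

### 1.2 Related work

Accountable consensus [2, 6] identifies culprits through signed messages, and so do the baiting protocols that followed TRAP. SNARE [3] argues that, with signatures, the bound of TRAP can be relaxed to $n>\max(3t,\frac95(k+t))$. STAKE [4] treats a repeated game with $k+t<n-t_0$, using a public-key infrastructure and a probabilistic model of network partitions. Abraham et al. [8, 9] implement mediators without cryptography, but their punishment strategies are part of the given game and need not spare correct players. We know of no earlier work on baiting without signatures. The solution concepts of these papers differ from ours. Our Lemma 3.1, however, bounds what baiters can be paid and does not depend on a solution concept.

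Srivastava and Gujar [5] show that TRAP has a Nash equilibrium that ends in disagreement. We study joint deviations, which is unavoidable here: by Lemma 3.1, there is an attack against which a lone baiter cannot be paid. Budish et al. [7] show that slashing after a disagreement cannot be guaranteed in partial synchrony. Mouallem et al. [18] show the value of keeping alerts hidden in bribery games. Chung and Liu-Zhang [19] study coalitions that hold their members with bonds, which our model excludes.

Several of our tools are known. The lower bound combines the partition argument of [10] with the simulation argument of [11]. Replacing signatures by echoes goes back to [12, 13]. Separate thresholds for safety and liveness appear in [14], and Basilic [15] lowers its thresholds as fraudsters are exposed by their signatures. A secret random round is a standard device in rational secret sharing and fair coin tossing [16, 17].

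### 1.3 Roadmap

Section 2 defines the model and traps. Section 3 proves the lower bounds, Section 4 gives the matching protocols, and Section 5 concludes. Appendix A contains a voting subroutine.

## 2 Preliminaries

There are $n>3t_0$ players with binary inputs. Up to $k\ge1$ are rational, up to $t$ are Byzantine, and the others are correct. We write
$$f=k+t,\qquad q=n-t_0,\qquad c=n-2t_0,\qquad u=q-f-1.$$
Any two sets of $q$ players share at least $c$ players, and each such set contains at least $u+1$ correct players. We assume throughout that $c\le f<q$, so that the coalition can cover the intersection of two quorums but cannot form a quorum alone. It follows that $n\ge4$ and
$$0\le u<t_0<c,\qquad n-2u>f,\qquad q-u=f+1. \tag{1}$$

**Network.** Players communicate over private, authenticated FIFO channels. A scheduler activates one player per move and delivers at most one message in that move. It sees the endpoints, length and timing of messages, but not their contents. This departs from [1], whose scheduler has complete information. Whatever the players do, the scheduler delivers each message and activates each player within a time bound that the protocol does not know.

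**No setup.** Players start with independent private coins and no correlated information. In particular, they know no public keys in advance. Computation is unbounded.

**Deposits.** Each player deposits $L$. Besides deciding, a player may output one *settlement*, which is a vector $y$ of net payments with $y_j\ge-L$ for all $j$ and $\sum_jy_j\le0$. The settlement *fines* $j$ if $y_j<0$.

**Definition 2.1.** A protocol is *$t_0$-immune* if, whenever at most $t_0$ players deviate, almost surely all the others decide the same value, which is their common input if they have one. It is *lossfree* if, whenever at most $f$ players deviate, almost surely no non-deviating player outputs a settlement that fines a non-deviating player.

In a lossfree protocol, a coalition cannot make money as a whole by baiting itself.

**Utilities.** Fix $g>0$. A rational player $i$ obtains:

- $g$ if two correct players decide differently, in which case the coalition escapes with its deposits;
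- otherwise, $-L$ if some correct player never decides;
- otherwise, $y_i$ if all correct players output the same settlement $y$, and $0$ if they do not.

There are no other payments.

**Attacks.** An *attack* specifies the inputs, a coalition $F=K\cup T$ of at most $k$ rational and at most $t$ Byzantine players, and strategies for its members and the scheduler. Members know $F$ and may share randomness. They can talk instantly and privately with each other and with the scheduler. Only a member itself has access to its own channels.

In a *deviation* by a set $M\subseteq K$, the members of $M$ pool their views and adopt any joint strategy, while all other strategies stay fixed. The deviation is *$\eta$-profitable* if it raises the expected utility of every member of $M$ by at least $\eta$.

**Definition 2.2 (trap).** Let $0<\epsilon<1$. A $t_0$-immune, lossfree protocol is an *$\epsilon$-trap* if there is an $\eta>0$ with the following property. In every attack that causes a disagreement with probability greater than $\epsilon$, some nonempty $M\subseteq K$ has an $\eta$-profitable deviation. For $1\le m\le k$, the trap is *$m$-uniform* if, in every such attack with $|K|=k$, every $M\subseteq K$ of size $m$ has one.

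This definition asks that attacks unravel from within. It does not ask that following the protocol pay more than a successful attack, or that the deviation itself be an equilibrium.

## 3 Impossibility of Baiting with Too Few Confessions

A single attack gives all our lower bounds. Some members of the coalition deceive both groups. The others act as victims and then never testify, which leaves the true victims as few as possible.

**Lemma 3.1.** *Consider a $t_0$-immune, lossfree protocol, and let $\delta>0$. There are an attack with $|K|=k$ and $|T|=t$, and a set $C\subseteq F$ with $|C|=c$ and $|C\cap K|=\min(k,c)$, such that the following holds. The attack causes a disagreement with probability at least $1-\delta$. Under any deviation by any $M\subseteq K$, almost surely every settlement $y$ output by all correct players satisfies:*

1. *$\sum_{i\in M}y_i\le|C\setminus M|\,L$;*
2. *$\sum_{i\in M}y_i\le0$ if $|M|<f-u$.*

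*Proof.* Choose $C$ as stated and let $P=F\setminus C$. Split the correct players into a set $A$ of $t_0$ players with input 0 and a set $B$ of $u+1$ players with input 1. Each $j\in C$ runs a copy $j^0$ of the protocol with input 0. Each $j\in F$ runs a copy $j^1$ with input 1.

*World 0* consists of $A$ and the copies $j^0$, and *world 1* consists of $B$ and the copies $j^1$. Each world has $q$ participants. A copy exchanges messages only with the participants of its own world, and members tag their mutual messages for this purpose. The scheduler delivers messages after one time unit, in a fixed order, except that it holds those between $A$ and $B$ until time $\Delta_0$.

Until $\Delta_0$, world $b$ is distributed as an execution in which $t_0$ players are silent and all others have input $b$. By immunity, for large enough $\Delta_0$, with probability at least $1-\delta$ the players of $A$ decide 0 and those of $B$ decide 1.

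Now fix a deviation by $M$ and a time $\Delta_1$. In each of the two executions below, the view of $A$ up to time $\Delta_1$ has the same distribution as under the deviation.

*Only $C\cup M$ deviates.* The players of $P\setminus M$ are correct with input 1, and the messages between them and $A$ are held beyond $\Delta_1$. Everyone else acts as before.

*Only $B\cup M$ deviates.* Each $j\in C\setminus M$ is correct with input 0 and takes the role of $j^0$. The players of $P\setminus M$ are correct, and all their channels are held beyond $\Delta_1$. The set $B\cup M$ internally runs the code of $B$, the deviation of $M$, and the copies $j^1$ for all $j\in F\setminus M$. It can run these copies because there is no setup. On its real channels it sends exactly what the simulated players send to $A$ and to the copies $j^0$ with $j\notin M$, omitting messages that those copies would ignore. It ignores the messages that those copies would not have sent.

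We have $|C\cup M|\le f$. Since the protocol is lossfree and $\Delta_1$ is arbitrary, the first execution shows that almost surely $A$ fines nobody outside $C\cup M$. Hence $\sum_{i\in M}y_i\le-\sum_{j\notin M}y_j\le|C\setminus M|L$.

If $|M|<f-u$, then also $|B\cup M|\le f$. The second execution then shows that $A$ fines nobody outside $(C\cup M)\cap(B\cup M)=M$, which gives the second claim. ∎

By (1), $f-u\ge2$, so a lone baiter is never paid in this attack.

**Theorem 3.2.** *Let $0<\epsilon<1$.*

1. *If $t>u$, or if $t=u$ and $k\ge c$, there is no $\epsilon$-trap for any deposit.*
2. *An $m$-uniform $\epsilon$-trap requires $f-u\le m<c$ and $L>\frac{m}{c-m}\,g$.*

*Proof.* Take a trap with its constant $\eta$. Apply Lemma 3.1 with $\delta<1-\epsilon$ and $\delta(g+L)<\eta$. Each rational player expects more than $g-\eta$ from the attack. An $\eta$-profitable deviation must therefore give $M$ an expected total above $|M|g$, which only a settlement can provide. By the lemma,
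$$|M|\ge f-u\qquad\text{and}\qquad|C\setminus M|\,L>|M|\,g.$$

If $t>u$, then $|M|\le k<f-u$, which contradicts the first inequality. If $t=u$ and $k\ge c$, the first inequality forces $M=K\supseteq C$, which contradicts the second. For an $m$-uniform trap, apply both inequalities to a set $M$ of size $m$ with $|M\cap C|=\min(m,c)$. ∎

## 4 PLEA: Baiting by Confession

### 4.1 Overview: consensus with a secret exit

PLEA first obtains predecisions from Bracha's protocol [12]. For $n>3t_0$, that protocol solves binary consensus with probability 1 against $t_0$ Byzantine players, over authenticated asynchronous channels and without setup. PLEA adds three components.

1. A **baiting component**, the *ladder*, turns a predecision into a decision through $H$ levels of private ballots. A ballot that says *no* has no visible effect on the ladder for $D$ levels.
2. A **recovery component** starts when confessions make a disagreement on predecisions credible. It selects a value, together with $s$ players who said *yes* to both sides up to a high level.
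3. A **financial component** takes $L$ from each selected player and pays $R=sL/(n-s)$ to every other player.

Baiters say *no* to one side at a secret random level and keep climbing. When they confess, $D$ levels later, some of their accomplices have said *yes* to both sides at a higher level, and no later confession can undo this.

### 4.2 Baiting component: the ladder

Broadcasts include the sender. Players keep participating after they decide. Messages that arrive early are buffered, except for ballots.

**Algorithm 1: the ladder, for a correct player $p$.**

1. Obtain a predecision $v_p$, called the *side* of $p$. Broadcast SIDE$(v_p)$ and enter level 1.
2. For each player $j$ and level $h$, wait until $p$ has entered level $h$ and recorded the ballots of $j$ for all lower levels. Then send CHALLENGE$(h,v_p,r)$ to $j$, where $r$ is a fresh random $\kappa$-bit nonce.
3. On CHALLENGE$(h,v,r)$ with $v=v_p$, reply BALLOT$(h,r,\textit{yes})$.
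4. On the first level-$h$ ballot from $j$, *record* it if it quotes the nonce of the level-$h$ challenge already sent to $j$. If it is recorded and the ballots of $j$ for all levels at most $h-D$ say *yes*, broadcast ECHO$(h,v_p,j)$.
5. At level $h$, wait for a set $S$ of $q$ players such that, for each $j\in S$, ECHO$(h,v_p,j)$ has arrived from $q$ senders. Then enter level $h+1$, or decide $v_p$ if $h=H$.

Ballots saying *yes* and *no* have the same length. A set $S$ obtained by a correct player in step 5 is a *core* of that level and side. The correct players whose echoes supported $j\in S$ are the *witnesses* of $j$.

**Lemma 4.1.** *Each player in a level-$h$ core has at least $q-|F|\ge u+1$ witnesses. They are on the side of the core, have entered level $h$, and have recorded that player's ballots for levels $1,\dots,h$. Two cores of opposite sides, of any levels, share at least $c$ players, all of them in $F$.*

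*Proof.* The claims on witnesses follow from steps 2, 4 and 5. Two cores share at least $2q-n=c$ players. Each of these has ballots recorded on both sides, whereas a correct player answers only the challenges of its own side. ∎

A ballot from a coalition member to a correct player is *blind* if it is sent before the corresponding challenge is received. A run is *lucky* if some blind ballot is recorded. Channels are FIFO, so only the first ballot sent on a channel for a given level can be recorded. If that ballot is blind, it is independent of the nonce. Hence, for all strategies,
$$\Pr[\text{the run is lucky}]\le n^2H\,2^{-\kappa}. \tag{2}$$

### 4.3 Recovery component: confessions and testimony

Let $X_p$ be the set of players from which $p$ has received CONFESS. Correct players never send this message, so $X_p\subseteq F$. For player $p$, a set $Q$ of players is
$$\textit{credible}\ \text{ if }\ |Q\cup X_p|>f,\qquad\qquad\textit{complete}\ \text{ if }\ |Q\cup X_p|\ge n-u.$$
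A credible set contains a correct player, and a complete set misses at most $u$ correct players. Appendix A builds a binary consensus protocol, VOTE, from these thresholds and proves the following lemma.

**Lemma 4.2.** *In VOTE, correct players never output different bits, and they output only a bit proposed by a correct player. Suppose that $|F|\ge c$, that all but at most $u$ members of $F$ confess to everyone, and that every correct player proposes. Then almost surely every correct player outputs.*

**Algorithm 2: recovery, for a correct player $p$.**

6. When the senders of SIDE$(0)$ and the senders of SIDE$(1)$ are both credible, *freeze*, that is, stop executing Algorithm 1.
7. On freezing, broadcast a *testimony*. It gives the side of $p$, if any, and its current level. For each $j$, it also gives the largest $z_p(j)\ge0$ such that the ballots of $j$ for levels $1,\dots,z_p(j)$ are recorded and say *yes*.
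8. A *verdict* is a triple $(v,J,\lambda)$, where $v$ is a bit, $J$ is a set of $s$ players, and $1\le\lambda\le H-3$. It is *supported* at $p$ if the testimonies received satisfy both of these conditions:
   - **(V1)** For each $j\in J$ and each side $b$, the players who report side $b$ and $z(j)\ge\lambda$ form a credible set.
   - **(V2)** The players who have testified, without reporting side $1-v$ with a level above $\lambda+2$, form a complete set.
9. After freezing, cycle through all verdicts in a fixed order. For each one, run a new instance of VOTE, proposing 1 if the verdict is currently supported and 0 otherwise. *Adopt* the first verdict for which VOTE outputs 1.
10. On adopting $(v,J,\lambda)$, decide $v$ if still undecided. Output the settlement with $y_j=-L$ for $j\in J$ and $y_j=R$ for all other players.

**Lemma 4.3.** *PLEA is $t_0$-immune and lossfree, and correct players never adopt different verdicts. A disagreement occurs only if both sides have a level-$H$ core.*

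*Proof.* By Lemma 4.2, all adopted verdicts are equal, and an adopted verdict is supported at some correct player. By (V1), each $j\in J$ has ballots recorded by correct players of both sides. Hence $j\in F$, and PLEA is lossfree.

Suppose that a correct player decides $b$ in step 5. By Lemma 4.1, at least $u+1$ correct players of side $b$ entered level $H$ while unfrozen. Since $H>\lambda+2$, condition (V2) never holds with $v=1-b$. Two different decisions must therefore both come from step 5.

If at most $t_0$ players deviate, all correct players obtain the same valid predecision. The senders of the opposite SIDE message are never credible, so no correct player freezes. The at least $q$ correct players challenge, answer and echo each other. By induction on the level, they all decide in step 5. ∎

**Lemma 4.4.** *Suppose that both sides have a core, and that a set $M\subseteq F$ with $|F\setminus M|\le u$ confesses to everyone.*

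1. *For every correct player, eventually any $q-|F|$ correct players form a credible set, and the set of all correct players is complete.*
2. *Every correct player freezes. If some verdict is eventually supported at all of them, then almost surely they all adopt a verdict.*

*Proof.* Eventually $|X_p|\ge|F|-u$. The first claim then follows from $q-u=f+1$ and the definition of a complete set.

By Lemma 4.1, $|F|\ge c$, and each SIDE message was broadcast by at least $q-|F|$ correct players. So all correct players freeze, and by Lemma 4.2 each successive instance of VOTE terminates almost surely. Support is never lost, and every verdict recurs in the cycle. Unless an earlier instance outputs 1, there is thus an instance in which all correct players propose 1, and it outputs 1. ∎

### 4.4 Financial component: deposits and reward

In this subsection, let $f-u\le m\le\min(k,c-1)$ and $D\ge3$, and set
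$$s=c-m,\qquad\rho=n^2D^2,\qquad H=\rho+D+2.$$
Fix an attack and a set $M\subseteq K$ of *baiters* with $|M|\le m$ and $|F\setminus M|\le u$. Since $u<c$, Lemma 4.1 gives the following fact:
$$\text{if both sides have a core, then every core contains a baiter.} \tag{3}$$

Let $\tau_b(h)$ be the first move in which a baiter receives a challenge of level at least $h$ from a correct player of side $b$. Set $\tau_b(h)=\infty$ if there is no such move. It is nondecreasing in $h$.

**The baiting strategy.** The baiters secretly draw $\ell$ uniformly from $\{1,\dots,\rho\}$ and run their attack strategies. If $\tau_0(\ell)$ and $\tau_1(\ell)$ both occur, let $Y$ be the side of the later one. From that move on, they make two changes.

- Every non-blind level-$\ell$ ballot that they send to a correct player of side $Y$ is set to *no*. Their attack strategies continue as if the ballot had not been changed.
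- At move $\theta=\tau_Y(\ell+D)$ they abandon the attack. They broadcast CONFESS and send nothing else.

Fix all coins other than $\ell$. These coins determine a *reference run*, in which the attack is followed, and a *baited run* for each $\ell$. We classify levels using the reference run only.

A level $\ell$ is *idle* if $\tau_0(\ell)$ or $\tau_1(\ell)$ is infinite. Its baited run then equals the reference run. A level that is not idle is *bad* if one of the following holds, and *good* otherwise.

- **(B1)** $\tau_Y(\ell+D)=\infty$.
- **(B2)** $\tau_Y(\ell+D)<\tau_{1-Y}(\ell+3)$.
- **(B3)** A correct player freezes in the interval $[\tau_Y(\ell),\tau_Y(\ell+D))$.
- **(B4)** For some $j\in F$ and some correct $p$, the lowest level at which $p$ records a *no* from $j$ lies in $(\ell-D,\ell+D]$.

**Lemma 4.5.** *In every reference run, at most $7\rho/D$ levels are bad.*

*Proof.* Fix a side $Y$ and a move. Let $a$ be the highest level of a challenge that the baiters have received by then from correct players of side $Y$. The move lies in $[\tau_Y(\ell),\tau_Y(\ell+D))$ only if $a-D<\ell\le a$. Condition (B1) gives the same constraint, with $a$ taken over the whole run. There are two sides and fewer than $n$ correct players, so (B1) and (B3) account for at most $2nD$ levels.

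Each of the at most $n^2/4$ pairs $(j,p)$ accounts for at most $2D$ levels in (B4). As $n\ge4$, these three conditions account for at most $n^2D=\rho/D$ levels in total.

Now suppose that $\ell$ satisfies (B2) with side $Y$, and let $\ell+3\le\ell'\le\ell+D$. Then
$$\tau_Y(\ell')\le\tau_Y(\ell+D)<\tau_{1-Y}(\ell+3)\le\tau_{1-Y}(\ell'),$$
so $Y$ is not the later side for $\ell'$. Among any $D$ consecutive levels, at most three therefore satisfy (B2) with a given side. This accounts for at most $6\rho/D$ levels. ∎

**Lemma 4.6.** *Suppose that $\ell$ is good and that neither the reference run nor the baited run is lucky. Then almost surely, in the baited run, all correct players decide the same value and adopt a verdict that fines no baiter.*

*Proof.* We first show that the betrayal stays hidden until $\theta$. A changed ballot can affect what its recipient sends in only two ways. The recipient may freeze, which does not happen before $\theta$ because (B3) fails. Or it may record a ballot of level at least $\ell+D$ from the same baiter, and before $\theta$ such a ballot would be blind. The scheduler sees the same message lengths in both runs. By induction on the moves, the two runs coincide up to $\theta$, apart from the changed bits.

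We next bound the levels reached. Let $a_b$ be the highest level entered by a correct player of side $b$ by move $\theta$, and let $\Lambda=\min(a_0,a_1)$. Since (B1) and (B2) fail, $\Lambda\ge\ell+3$. In particular, both sides have cores.

By (3), a level-$h$ core requires a baiter's recorded level-$h$ ballot. That ballot is not blind, so it answers a challenge received before $\theta$. Hence side $b$ never has a core of level above $a_b$, and its correct players never pass level $a_b+1$. For the same reason, side $Y$ never has a core of level $\ell+D$. The level $\lambda=\Lambda-1$ therefore satisfies
$$\ell+2\le\lambda\le\ell+D-1\le H-3.$$

We now exhibit a supported verdict. Both sides have a level-$\lambda$ core before $\theta$. These cores share at least $c-m=s$ players outside $M$. Let $J$ consist of $s$ of them, and let $p$ be a witness of some $j\in J$ in either core.

Player $p$ recorded the ballots of $j$ up to level $\lambda$ before $\theta$, so they are as in the reference run. By step 4, those of level at most $\lambda-D$ say *yes*. Since (B4) fails and $(\lambda-D,\lambda]\subseteq(\ell-D,\ell+D]$, the remaining ones also say *yes*. Thus $z_p(j)\ge\lambda$.

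Choose $b$ with $a_b=\Lambda$. No correct player reports side $b$ with a level above $\Lambda+1=\lambda+2$. By Lemma 4.4, the verdict $(1-b,J,\lambda)$ is eventually supported at every correct player, and almost surely they all adopt a verdict. Side $Y$ has no level-$H$ core, so by Lemma 4.3 they agree.

Finally, suppose that a verdict $(v',J',\lambda')$ with a baiter in $J'$ is supported at a correct player. No correct player of side $Y$ recorded a *yes* from that baiter at level $\ell$. By (V1), $\lambda'\le\ell-1$, and so $\lambda'+2<\lambda$. But on each side at least $u+1$ correct players entered level $\lambda$ while unfrozen. Hence (V2) fails for both values of $v'$, a contradiction. ∎

**Theorem 4.7.** *Let $0<\epsilon<1$, $f-u\le m\le\min(k,c-1)$ and $L>\frac{2t_0+m}{c-m}\,g$. Choose*
$$D=\left\lceil\frac{16(R+L)}{\epsilon(R-g)}\right\rceil\qquad\text{and}\qquad2^\kappa\ge2n^2HD.$$
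*Then PLEA is an $m$-uniform $\epsilon$-trap. Under the baiting strategy, a disagreement has probability at most $\epsilon$.*

*Proof.* The condition on $L$ says that $R>g$. Immunity and the lossfree property are given by Lemma 4.3.

Consider an attack that causes a disagreement with probability greater than $\epsilon$. Then $|F|\ge c$. Let $M\subseteq K$ be any set of size $\min(m,|K|)$. Since $t\le f-m\le u$, we have $|F\setminus M|\le u$. In particular, $M$ is nonempty.

Let $\Phi$ be the event that $\ell$ is bad or that one of the two runs is lucky. The level $\ell$ is independent of the reference run, so Lemma 4.5 and (2) give $\Pr[\Phi]\le8/D$. Outside $\Phi$ there are two cases.

- *The reference run has a disagreement.* Both sides then have level-$H$ cores. By (3), $\tau_0(H)$ and $\tau_1(H)$ are finite, so no level is idle. By Lemma 4.6, each baiter obtains $R$ instead of $g$.
- *The reference run has no disagreement.* Each baiter obtains at most $R$ in it. In the baited run, it obtains the same amount if $\ell$ is idle, and $R$ if $\ell$ is good.

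In both cases the baited run has no disagreement, which proves the last claim. On $\Phi$, a baiter obtains at least $-L$, which is at most $R+L$ below the amounts just computed. Its expected gain is therefore at least
$$\epsilon(R-g)-\frac{8(R+L)}{D}\ \ge\ \frac{\epsilon(R-g)}2.$$
This bound does not depend on the attack, and we take it as $\eta$. ∎

### 4.5 Coalitions too large for a uniform trap

If $f-u\ge c$, the baiters may include every player who deceived both sides. When $t<u$, they can instead leave one accomplice out and name it. The coalition might try to prevent this by making its members accuse each other in advance, so accusations must be fresh.

In this regime $u\le f-c=t_0-u-1$, and hence $c>2u+1\ge3$. We modify PLEA as follows.

- Set $H=3$ and $s=1$, and treat every recorded ballot as *yes*. Every challenge of level at least 2 also carries the sender's level-1 core.
- A frozen player $p$ sends *tickets* to each player $i$. The $a$-th ticket is a fresh random string of $\kappa+a$ bits. Player $p$ sends the first on freezing, and another after processing each accusation from $i$. The $a$-th accusation from $i$ is *valid* if it quotes the $a$-th ticket. Correct players never accuse.
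- When $u+1$ players have validly accused $j$, player $p$ broadcasts CHARGE$(j)$. It may do so for several players $j$.
- A verdict is a pair $(v,\{j\})$. It is supported if (V1) holds with $\lambda=1$, (V2) holds with "above $\lambda+2$" replaced by "equal to 3", and the senders of CHARGE$(j)$ form a complete set.

Lemmas 4.1, 4.3 and 4.4 hold with the same proofs. We now also call a run lucky if an accusation sent before the receipt of its ticket is valid. As in (2), and since $\sum_{a\ge1}2^{-a}=1$, a run is lucky with probability at most $\beta=4n^22^{-\kappa}$.

**Theorem 4.8.** *Let $0<\epsilon<1$, $t<u$, $f-u\ge c$ and $L>(n-1)g$. For large enough $\kappa$, the modified protocol is an $\epsilon$-trap.*

*Proof.* Here $R=L/(n-1)>g$. Consider an attack that causes a disagreement with probability greater than $\epsilon$, so that $|F|\ge c$. For $j\in F$, let $M_j=K\setminus\{j\}$. Then $|F\setminus M_j|\le t+1\le u$, so (3) applies, and $|M_j|\ge c-u>u$.

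Define $\tau_b$ with respect to $M_j$. Let $\theta$ be the later of $\tau_0(2)$ and $\tau_1(2)$, and let $Y$ be its side. The members of $M_j$ follow the attack until $\theta$. They *betray* at $\theta$ if both of the following hold:

1. Player $j$ lies in both cores carried by the challenges received at $\tau_0(2)$ and $\tau_1(2)$.
2. There are $u+1$ correct players from which no member of $M_j$ has received a ticket.

To betray, they broadcast CONFESS, validly accuse $j$ to every correct player as the tickets arrive, and send nothing else. If they do not betray, they follow the attack forever and the run is unchanged.

Suppose that they betray and that the run is not lucky. By (3), side $Y$ never has a level-2 core, so none of its correct players enters level 3. By Lemma 4.4, all correct players freeze, and they all then broadcast CHARGE$(j)$. The witnesses of $j$ establish (V1). Thus $(1-Y,\{j\})$ is eventually supported everywhere, and almost surely all correct players agree and adopt a verdict.

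The $u+1$ players in condition 2 receive from $M_j$ no valid accusation of anyone but $j$. Since $|F\setminus M_j|\le u$, they charge nobody else. Every complete set contains one of them. The adopted verdict therefore fines $j$, and each member of $M_j$ obtains $R$, which is its largest possible utility.

It remains to choose $j$. Take a reference run that has a disagreement and is not lucky. For each side $b$, let $i_b$ be the first member of $K$ to receive a challenge of level at least 2 from a correct player of that side. It exists by (3). The cores carried by these two challenges share at least $c>2$ members of $F$. Choose one such member $j\notin\{i_0,i_1\}$.

The same two challenges then define $\tau_0(2)$ and $\tau_1(2)$ for $M_j$, so condition 1 holds. Side $Y$ later obtains a level-2 core, which contains a member of $M_j$. The at least $u+1$ witnesses of that member record its level-2 ballot after $\theta$. They are therefore unfrozen at $\theta$, so condition 2 holds.

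Hence, for some fixed $j$, with probability at least $(\epsilon-\beta)/n$ the reference run has a disagreement and $M_j$ betrays. Each member of this $M_j$ gains at least
$$\frac{\epsilon-\beta}{n}(R-g)-\beta(R+L)$$
in expectation. This bound does not depend on the attack, and it is positive for large $\kappa$. ∎

We can now state the full characterization.

**Corollary 4.9.** *In the model of Section 2, let $n>3t_0$, $k\ge1$, $c\le f<q$ and $0<\epsilon<1$.*

1. *An $m$-uniform $\epsilon$-trap exists for some deposit if and only if $f-u\le m\le\min(k,c-1)$.*
2. *An $\epsilon$-trap exists for some deposit if and only if $t<u$, or $t=u$ and $k<c$.*

*For $n=3t_0+1$, a uniform trap exists if and only if $n>\max(\frac32k+3t,\,2(k+t))$.*

*Proof.* Necessity is Theorem 3.2, and Theorem 4.7 gives sufficiency in the first claim.

For the second claim, $t\le u$ is equivalent to $f-u\le k$. If also $f-u<c$, apply Theorem 4.7 with $m=f-u$. This covers the case $t=u$ and $k<c$, where $f-u=k$. In the remaining case $t<u$ and $f-u\ge c$, and Theorem 4.8 applies.

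For $n=3t_0+1$, we have $c=t_0+1$ and $f-u=2(k+t-t_0)$. The inequality $f-u\le k$ becomes $k+2t\le2t_0$, which for integers is equivalent to $n>\frac32k+3t$. The inequality $f-u<c$ becomes $n>2(k+t)$. ∎

## 5 Conclusion

Over private channels, confessions and testimony can replace proofs-of-fraud. For coalitions with $n-2t_0\le k+t<n-t_0$, we determined exactly when they can and how many baiters a uniform trap needs. For $n=3t_0+1$, the threshold for uniform traps is the bound that TRAP states with signatures.

Our protocols are costly. The ladder has $\Theta(n^2D^2)$ levels even when nobody deviates. Recovery may take exponential expected time, although it never starts with at most $t_0$ deviating players. The deposit of Theorem 4.7 exceeds the lower bound of Theorem 3.2 by a factor $(2t_0+m)/m$. We leave open whether a uniform trap can decide in a constant number of rounds, and what its optimal deposit is.

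## Appendix A: Voting after Confessions

VOTE combines the value exchange of [20], the local coins of [21] and the binding idea of [22]. We give a proof because different players may know different sets of confessors.

**Exchange.** In an instance of $\mathrm{Ex}(x)$, a player proceeds as follows.

1. It broadcasts VAL$(x)$. It also broadcasts VAL$(y)$ once the senders of VAL$(y)$ are credible.
2. It *accepts* $y$ once the senders of VAL$(y)$ are complete. It broadcasts AUX$(y)$ for the first value it accepts.
3. It waits until the players whose first AUX value it has accepted form a complete set. It then returns the set of their AUX values, and keeps relaying VAL messages.

**Rounds.** Let $\phi(W)=b$ if $W=\{b\}$ for a bit $b$, and let $\phi(W)=\bot$ otherwise. A player's estimate $e$ starts as its proposal. In every round it computes
$$W_1=\mathrm{Ex}(e),\qquad W_2=\mathrm{Ex}(\phi(W_1)),\qquad W_3=\mathrm{Ex}(\phi(W_2)).$$
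If $W_3$ contains a bit $b$, it sets $e=b$. Otherwise it sets $e$ to a fresh random bit. It outputs $b$ the first time that $W_3=\{b\}$ for a bit $b$, and it continues to run afterwards.

*Proof of Lemma 4.2.* Since $n-2u>f$, two complete sets share a correct player, even if they are complete for different players. Thus any two sets returned by correct players from one exchange intersect. Every returned value is also the input of a correct player, because the first correct player to send VAL$(y)$ cannot have been relaying it.

It follows that, in each round, at most one bit occurs among the correct inputs and outputs of the second and third exchanges. If a correct player obtains $W_3=\{b\}$, then every correct player that finishes the round sets $e=b$, and only $b$ occurs in later rounds. Likewise, if no correct player proposes $1-b$, then only $b$ ever occurs. This proves the first claim.

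Under the further assumptions, eventually $|X_p|\ge|F|-u$ for every correct $p$, so the set of all correct players is complete. Any set containing all but $u$ of the correct players is then credible, since $n-2u>f$. So is any set containing at least half of them, since
$$\frac{n-|F|}2+|F|-u\ \ge\ \frac{n+c}2-u\ =\ f+1.$$

The correct inputs to an exchange take at most two values. One of these is held by at least half of the correct players, so all correct players relay it and accept it. A value accepted by one correct player was sent by all but at most $u$ correct players, so it too is eventually accepted by all. Every correct player therefore sends an AUX value that all correct players accept, and every exchange terminates.

Consider the first moment at which a correct player obtains $W_2$ in a given round. No correct player has yet used a coin of this or a later round. If this $W_2$ contains a bit $b$, then $b$ is the only bit that can occur in any $W_3$ of the round. Otherwise $W_2=\{\bot\}$, so every correct input to the third exchange is $\bot$, and we set $b=0$.

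In both cases $b$ is fixed independently of the coins of this round. Conditionally on the coins of earlier rounds, the coins of all correct players equal $b$ with probability at least $2^{-n}$. All estimates then equal $b$, and every correct player outputs by the end of the next round. Hence VOTE terminates almost surely. ∎
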